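# The Price of Never Beating the Best Expert in a MAB with Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Yusuf, Stebliankin, Vietri and Narasimhan (2020) model cache replacement as a multi-armed bandit (MAB) with expert advice and state an $O(\sqrt T)$ bound on $C_{best}-C_A$. Since these quantities are costs, their difference measures how far the player *outperforms* the best expert. We call it the *surplus*, and we ask how small it can be for a player that still learns. With full information, zero surplus is compatible with optimal regret. With bandit feedback, we prove that it forces regret $\Omega(\min\{T,\sqrt{NT}\})$ against $N$ experts, even with two actions.

For immediate feedback and a bounded number of actions, we determine the minimax regret at every positive surplus level and every $N$, up to logarithmic factors. For $N=T$ the trade-off has five regimes, and constant surplus costs regret $\tilde\Theta(T^{3/4})$. As an application, the surplus of the tuned EXP4-DFDC algorithm is $\Theta(T^{3/4})$. Its stated bound therefore fails, but no algorithm with the same regret does better.

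## 1 Introduction

A cache that evicts a page learns whether this was a mistake only when the page is requested again. Yusuf et al. (2020) turn this situation into a bandit game with $K$ actions, $N$ experts and $T$ rounds, in which costs arrive late and shrink with their delay (MAB-DFDC). For their algorithm EXP4-DFDC with learning rate $\eta$, they state
$$C_{best}-C_A\le 2\eta T+\frac{K\ln N}{\eta}. \tag{1}$$

The usual regret is $C_A-C_{best}$, so (1) has the opposite sign. Guarantees with this sign are useful in their own right. For example, Blum et al. (2018) equalize error rates across groups by using learners that do neither much worse nor much better than the best expert. We ask how far the right side of (1) can be lowered, by any algorithm, and at what price in regret.

For $K=2$, $N=T$ and immediate feedback, the answer is as follows, up to logarithmic factors.

| Allowed surplus $V$ | Minimax regret |
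|---|---|
| $V\ge T^{3/4}$ | $T^{1/2}$ |
| $T^{2/3}\le V\le T^{3/4}$ | $T^2/V^2$ |
| $T^{1/6}\le V\le T^{2/3}$ | $T^{2/3}$ |
| $T^{-1/2}\le V\le T^{1/6}$ | $T^{3/4}/\sqrt V$ |
| $0\le V\le T^{-1/2}$ | $T$ |

Our main contribution concerns small surplus, where the familiar logarithmic dependence on $N$ breaks down. A player must test a dissenting expert in order to learn. We show that the environment can make these tests profitable while leaving all experts exactly tied. Two new algorithms match the resulting lower bound.

## 2 Related Work

### 2.1 Variants of regret

Auer et al. (2002) introduced EXP4. For $N\ge 2K$ and long horizons, the unconstrained minimax regret is $\Theta(\sqrt{KT\ln(N/K)})$ (Kale, 2014; Chase et al., 2025).

The closest earlier work concerns best-case regret. Gofer and Mansour (2016) proved that follow-the-regularized-leader with a fixed regularizer has nonnegative regret on linear losses. Blum et al. (2018) applied such bounds to fairness, and Guzmán et al. (2021) treated time-varying regularizers. These results assume full information, where the trade-off above is absent.

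### 2.2 Sources of the techniques

The conflict between regret and accurate estimation of bad arms appears in Erraqabi et al. (2017) and Simchi-Levi and Wang (2023). It drives our simpler lower bound, Theorem 4. Noise shared by all actions is used in lower bounds by Gerchinovitz and Lattimore (2016). Lemma 3 is a form of the Hellinger subadditivity of Jayram (2009) and Foster et al. (2024). Comparing a delayed learner with an undelayed one is standard (Joulani et al., 2016).

Our algorithms use a linear update from the Prod family (Cesa-Bianchi et al., 2007). Freeman et al. (2020) used its bandit form for incentive compatibility and obtained regret $O((K\ln K)^{1/3}T^{2/3})$. Mortazavi et al. (2024) showed that the exponent is tight for that particular algorithm. Our proof that the update has no surplus resembles the unbiasedness argument for particle filters (Del Moral, 2004). The growing exploration weights in COVER adapt the online set cover method of Alon et al. (2009).

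## 3 Problem formulation: MAB with bounded surplus

Let $K,N\ge2$, $\kappa=\min\{K,N\}$ and $T\ge\kappa$. An *instance* fixes all advice, costs and delays in advance. Round $t$ proceeds as follows.

1. Each expert $i$ shows a distribution $\xi_i(t)=(\xi_i^j(t))_j$ over the actions.
2. The player draws an action $J_t$ from a distribution $p(t)$.
3. Action $j$ has a base cost $x_j(t)\in[0,1]$ and an integer delay $d_j(t)\ge1$. Its cost is $c_j(t)=x_j(t)/d_j(t)$ if $d_j(t)$ is at most a threshold $m$, and zero otherwise.
4. If the chosen action has delay $d\le m$, its cost is reported before round $t+d$.

The case $m=1$ is the ordinary bandit with expert advice. Write
$$y_i(t)=\xi_i(t)\cdot c(t),\qquad L_i(t)=\sum_{s\le t}y_i(s),\qquad C_{best}=\min_iL_i(T),\qquad C_A=\mathbb E\sum_tc_{J_t}(t).$$
With suprema over instances, define
$$\mathrm{Reg}(A)=\sup(C_A-C_{best}),\qquad \mathrm{Sur}(A)=\sup(C_{best}-C_A),$$
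$$R^*(V)=\inf\{\mathrm{Reg}(A):\mathrm{Sur}(A)\le V\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\mathbb E_t$ conditions on the rounds before $t$. Reading $1/0$ as $\infty$, put
$$\Phi_a(V)=\min\left\{T,\ \sqrt{\kappa T}+\min\Big\{\kappa^{1/3}T^{2/3},\frac{\kappa T^2}{V^2}\Big\}+\min\Big\{\sqrt{NT},\frac{\kappa^aT^{3/4}}{\sqrt V}\Big\}\right\}.$$

**Theorem 1.**

*(a) For every $m$ and $V\ge0$, $R^*(V)\gtrsim\Phi_{1/2}(V)$. If $N\ge T\kappa^{\log_4\kappa}$, then also $R^*(V)\gtrsim\Phi_{3/4}(V)/\sqrt{\ln\kappa}$.*

*(b) For $m=1$ and $V>0$,*
$$R^*(V)\lesssim\Phi_{3/4}(V)\,\ln^3\frac{NT}{\min\{V,1\}}.$$
*This holds for every $m$ when $V\ge V_0:=4(\kappa\ln N)^{1/3}T^{2/3}$.*

We use one external result. Every algorithm for $\kappa$ arms has worst-case expected regret at least $\frac1{20}\min\{\sqrt{\kappa T},T\}$ (Auer et al., 2002, Theorem 5.1). Duplicating actions or experts gives
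$$\mathrm{Reg}(A)\ge\sqrt{\kappa T}/20. \tag{2}$$

Let $u(t)$ be uniform over the actions if $K\le N$, and let $u(t)=\frac1N\sum_i\xi_i(t)$ otherwise. In both cases,
$$\xi_i^j(t)\le\kappa u_j(t). \tag{3}$$
For a weight vector $q$ on the experts, write $\xi_q=\sum_iq_i\xi_i$ and $|q|=\sum_i q_i$. We drop $t$ when it is clear, and we omit terms $0/0$ from sums.

## 4 Algorithms and lower bounds

### 4.1 Existing approach: EXP4-DFDC algorithm

EXP4-DFDC starts with equal weights and plays $p=(1-\eta)\xi_q+\eta u$, where $q$ is the normalized weight vector. When the report for round $s$ arrives, it multiplies weight $i$ by $e^{-\alpha\hat y_i(s)}$, where
$$\alpha=\eta/\kappa,\qquad \hat y_i(s)=\xi_i^{J_s}(s)\,c_{J_s}(s)/p_{J_s}(s).$$
For $K\le N$ this is the algorithm of Yusuf et al., with the advice and probability in each estimate taken from the round of the action.

**Theorem 2.** *For every $m$ and $\eta\in(0,1]$, EXP4-DFDC satisfies*
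$$\mathrm{Reg}\le4\eta T+\frac{\kappa\ln N}\eta,\qquad \mathrm{Sur}\le2\eta T+\sqrt{\frac{2\kappa T\ln N}\eta}.$$

**Proof:** Both bounds are trivial for $\eta>1/2$, so assume $\eta\le1/2$. We have $\mathbb E_t\hat y_i=y_i$, and (3) gives $\mathbb E_t\hat y_i^2\le\kappa/\eta$ and $\sum_iq_i\mathbb E_t\hat y_i^2\le2\kappa$.

Let $\tilde q_i(t)\propto\exp(-\alpha\sum_{s<t}\hat y_i(s))$, and let $H_i(t)$ be the part of this sum that is still unreported. Then $\tilde q_i\ge q_i(1-\alpha H_i)$. So the total variation distance $\Delta_t$ between $q(t)$ and $\tilde q(t)$ is at most $\alpha\max_iH_i(t)$. A cost with delay $d$ is missing for $d-1$ rounds and is at most $1/d$. Hence
$$\sum_t\mathbb E\Delta_t\le\alpha\sum_s\mathbb E\frac{\kappa u_{J_s}(s)}{p_{J_s}(s)}\le\eta T,\qquad\text{and so}\qquad \Big|C_A-\mathbb E\sum_t\tilde q\cdot\hat y\Big|\le2\eta T.$$

Put $\hat L_i=\sum_t\hat y_i(t)$. Telescoping the logarithm of the total weight, with Jensen's inequality on one side and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ on the other, gives
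$$\min_i\hat L_i\le\sum_t\tilde q\cdot\hat y\le\min_i\hat L_i+\frac{\ln N}\alpha+\frac\alpha2\sum_{t,i}\tilde q_i\hat y_i^2.$$
Since $\mathbb E_t\sum_i\tilde q_i\hat y_i^2\le2\kappa+\Delta_t\kappa/\eta$, the last term has mean at most $3\eta T/2$. This proves the regret bound.

For $\lambda>0$, the same exponential inequality gives $\mathbb E_te^{\lambda(y_i-\hat y_i)}\le e^{\lambda^2\kappa/(2\eta)}$. Thus
$$\mathbb E\max_i(L_i(T)-\hat L_i)\le\frac{\ln N}{\lambda}+\frac{\lambda\kappa T}{2\eta}.$$
Optimizing $\lambda$ proves the surplus bound. ∎

### 4.2 Lower bounds for every algorithm

Fix an algorithm with $\mathrm{Reg}\le U$ and $\mathrm{Sur}\le V$. Number the actions and experts from $0$, and put $b=\kappa-1$. All delays in this section equal one.

A *schedule* specifies the advice and offsets $v_j(t)\in[-\frac14,\frac14]$ for at most $T$ rounds. Unless stated otherwise, offsets are zero and experts recommend action $0$. The costs are
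$$c_j(t)=\tfrac12+Z_t+v_j(t),$$
where the $Z_t$ are independent with density $\varphi(z)=4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$.

The *lag* of expert $i$ is $\sum_t\xi_i(t)\cdot v(t)$. The player's *excess* is $\mathbb E\sum_tv_{J_t}(t)$. The noise is common to all actions, and a schedule can be padded with zero offsets. So every schedule satisfies
$$-V\le\text{excess}-\text{smallest lag}\le U. \tag{4}$$

**Lemma 3.** *Let $B=54$. For schedules $v,v'$ with the same advice, and any function $f$ of the player's transcript with values in $[0,\tau]$,*
$$\Big|\sqrt{\mathbb E_{v'}f}-\sqrt{\mathbb E_vf}\Big|\le B\sqrt{\tau\,\mathbb E_v\sum_t\big(v'_{J_t}(t)-v_{J_t}(t)\big)^2}.$$

**Proof:** Write $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$. For any laws $P,Q$ and $0\le f\le\tau$, the triangle inequality gives
$$\big|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_Qf}\big|\le\sqrt\tau\,H(P,Q). \tag{5}$$

Now let $P,Q$ be the transcript laws under $v,v'$. Given $J_t$, let $1-h_t$ be the integral of the geometric mean of the two observation densities. Since $\int((\sqrt\varphi)')^2=4\pi^2$, we have $h_t\le2\pi^2(v'_{J_t}-v_{J_t})^2$. It suffices to prove $H(P,Q)\le12\sqrt x$, where $x=\mathbb E_P\sum_th_t$.

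Let $\sigma$ be the first round with $h_1+\dots+h_\sigma\ge1/2$, or $\infty$ if there is none. Put $S=\sum_{t<\sigma}h_t<1/2$. Define two laws whose observations follow $P$ from round $\sigma$ on. Before that round, $Q'$ follows $Q$, and $R$ follows the normalized geometric mean. Then
$$\sqrt{dP\,dQ'}=\prod_{t<\sigma}(1-h_t)\,dR\ge(1-S)\,dR\ge\tfrac12dR.$$
With $H'=H(P,Q')$, Cauchy–Schwarz and (5) give
$$H'^2\le2\mathbb E_RS\le4\sqrt{\mathbb E_PS\;\mathbb E_{Q'}S}\le4\sqrt x\,\big(\sqrt x+H'/\sqrt2\big).$$
So $H'\le4\sqrt x$. The laws $Q,Q'$ agree on $\{\sigma=\infty\}$, and $P(\sigma<\infty)\le2x$. By (5),
$$H(Q,Q')\le\sqrt{2Q'(\sigma<\infty)}\le\sqrt2\,(\sqrt{2x}+4\sqrt x)\le8\sqrt x.$$
Adding the two distances completes the proof. ∎

The first lower bound uses an expert that falls far behind and then recovers.

**Theorem 4.** *$U(U+V)^2\gtrsim\kappa T^2$. Consequently, $U\gtrsim\min\{\kappa^{1/3}T^{2/3},\kappa T^2/V^2\}$.*

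**Proof:** Put $\tau=\lfloor T/2\rfloor$ and $k=\lceil40(U+V)\rceil$. By (2), $U\ge\kappa/20$, so $k\le50(U+V)$. If $k>\tau$, these two inequalities give the claim. Assume $k\le\tau$.

Expert $j$ recommends action $j$ for $1\le j\le b$. Give these actions offset $1/4$ for $\tau$ rounds. By (4), one of them, $j$, is played at most $4U/b$ times in expectation. Complete the schedule $v$ by giving $j$ offset $-1/4$ for $\tau$ more rounds. Obtain $v'$ by lowering the offset of $j$ by $k/(4\tau)$ in the first $\tau$ rounds. Let $f$ count the plays of $j$ in the last $k$ rounds.

Under $v$, the final smallest lag is zero and the excess is at most $U-\mathbb E_vf/4$. Hence $\mathbb E_vf\le4(U+V)\le k/10$.

Under $v'$, the smallest lag is zero when $k$ rounds remain, and $-k/4$ at the end. Applying (4) at both times gives $\mathbb E_{v'}f\ge k-4(U+V)\ge9k/10$.

Lemma 3 now yields $\frac12\le B\frac k{4\tau}\sqrt{4U/b}$, which is the claim. ∎

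The main lower bound instead keeps all experts close together.

**Theorem 5.** *Let $h\ge0$ be an integer with $4^h\le b$, and put $M=\min\{N/b^h,T\}$. Then*
$$U\gtrsim\frac1{\sqrt{h+1}}\min\Big\{\sqrt{MT},\ \frac{\sqrt{2^h\kappa}\;T^{3/4}}{\sqrt V}\Big\}.$$

The environment gives a tiny lag to many experts. It then concentrates this lag on fewer and fewer of them, without raising the player's excess. Finally it lets the survivors catch up, while the player is forced to test them.

In an *$(S,D)$-schedule*, the experts in $S$ have lag $D$ and all others have lag zero.

**Lemma 6.** *Let $r\in\{2,b\}$ divide $|S|$, let $\tau$ be a positive integer, and let $0<D\le D'\le\tau/4$. Suppose some $\theta$ satisfies*
$$\frac{2BD'}{\sqrt\tau}\le\theta\le\sqrt r,\qquad D'(1+\theta)^2\le D(\sqrt r-\theta)^2.$$
*Then any $(S,D)$-schedule with at least $2\tau$ rounds left extends, by at most $2\tau$ rounds, to an $(S',D')$-schedule with $|S'|=|S|/r$ and no larger excess.*

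**Proof:** Split $S$ into $r$ equal parts. Give each part a *cell*, meaning a nonzero action that this part alone recommends during a block of $\tau$ rounds. For $r=2$, use action $1$ in two successive blocks. For $r=b$, use actions $1,\dots,b$ in one block.

First give every cell offset $-D/\tau$, which returns all lags to zero. Let $n$ be the expected number of plays in the cells. Some cell $a$ receives $n_a\le n/r$ of them. Raise its offset by $D'/\tau$, so that its part ends with lag $D'$.

Let $n'$ and $n_a'$ be the new expectations. By Lemma 3, each of $\sqrt n$ and $\sqrt{n_a}$ changes by at most $B\sqrt{2\tau}\,(D'/\tau)\sqrt{n_a}\le\theta\sqrt{n/r}$. Thus
$$n_a'\le(1+\theta)^2n/r,\qquad n'\ge(\sqrt r-\theta)^2n/r.$$
The new rounds add $(D'n_a'-Dn')/\tau\le0$ to the excess. ∎

**Proof of Theorem 5:** The claim follows from (2) if $M<64\kappa(h+1)$. It also follows if $V\ge U$, since then $U^2V\gtrsim(\kappa T)^{3/2}\ge 2^h\kappa T^{3/2}$. It is immediate if $U>T/100$. Assume that none of these cases holds.

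Choose $\ell$ with $M/32<b2^\ell\le M/16$, and put
$$\tau=\Big\lfloor\frac T{16(h+1)}\Big\rfloor\ge4\kappa,\qquad D_0=\frac{2^{-\ell}\sqrt\tau}{64B}.$$

*Step 1: create the lag.* Take $2^\ell b^{h+1}<N$ experts. For $\tau$ rounds they recommend action $1$, which has offset $D_0/\tau$. Their lag is $D_0$, and the excess is at most $D_0$.

*Step 2: concentrate it.* For $k=1,\dots,\ell$, apply Lemma 6 with $r=2$ and
$$\tau_k=\lceil2^{k-\ell}\tau\rceil,\qquad\theta_k=2^{(k-\ell)/2}/32,\qquad D_k=2(1-4\theta_k)D_{k-1}.$$
The hypotheses hold because $D_{k-1}\le D_k\le2^kD_0$ and $(1-4\theta_k)(1+\theta_k)^2\le(1-\theta_k)^2$. Since $\sum_k4\theta_k<1/2$, we get $D_\ell\ge2^{\ell-1}D_0$.

Next apply the lemma $h$ times with $r=b$, block length $\tau$ and $\theta=\sqrt b/32$, doubling the lag each time. The lags stay at most $\sqrt{b\tau}/(64B)\le\tau/4$. If $h\ge1$, then $b\ge4$, so $2(1+\theta)^2\le(\sqrt b-\theta)^2$ as required.

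Steps 1 and 2 use at most $5\tau+2\ell+2h\tau\le T/2$ rounds. The excess is still at most $D_0$, and by (4) it is at least $-V$. Exactly $b$ experts have a positive lag $D$, where
$$\frac{2^h\sqrt\tau}{128B}\le D\le U,\qquad D_0\le\frac{64\,bD}M.$$
The inequality $D\le U$ follows from (2).

*Step 3: erase it.* For $s=\lfloor T/2\rfloor$ rounds, the survivors recommend the distinct actions $1,\dots,b$, each with offset $-D/s$. All lags end at zero. Let $n_j$ be the expected number of plays of $j$ in this block. By (4),
$$V\ge\frac Ds\sum_{j=1}^bn_j-D_0. \tag{6}$$

To bound $n_j$, consider lowering the offset of $j$ in this block by a further $\varepsilon=6U/s$. This is allowed because $7U/s\le1/4$. The smallest lag becomes $-6U$. If $n_j'$ is the new expected count, the excess is at least $-V-D-\varepsilon n_j'\ge-2U-\varepsilon n_j'$. So (4) forces $n_j'\ge s/2$. By Lemma 3 and (2),
$$\sqrt{s/2}\le\big(1+6BU/\sqrt s\big)\sqrt{n_j}\le12BU\sqrt{n_j/s}.$$
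Substituting into (6),
$$V\ge bD\Big(\frac s{288B^2U^2}-\frac{64}M\Big).$$
If the second term in parentheses is at least half the first, then $U^2\gtrsim MT$. Otherwise $U^2V\gtrsim bDT\gtrsim2^h\kappa T^{3/2}/\sqrt{h+1}$. ∎

### 4.3 New approach: the COVER and SAVE algorithms

Let $m=1$. Both algorithms start from $q_i(1)=1/N$, play distributions satisfying $p\ge\xi_q/2$, and use a step $\alpha\le1/4$ in the update
$$q_i(t+1)=q_i(t)\big(1-\alpha z_i(t)\big),\qquad z_i(t)=\frac{(\xi_q^{J_t}-\xi_i^{J_t})(1-c_{J_t})}{p_{J_t}}. \tag{7}$$
Since $z_i\le2$ and $\sum_iq_iz_i=0$, the vector $q$ remains a positive distribution. Also $\mathbb E_tz_i=y_i-q\cdot y$. Define
$$G=\sum_tq(t)\cdot y(t),\qquad\nu_i(t)=\sum_j(\xi_i^j)^2/p_j.$$

**Lemma 7.** *For any such choice of $p(t)$, and a best expert $i$,*
$$0\le\mathbb EG-C_{best}\le\frac{\ln N}\alpha+2\alpha T+\mathbb E\sum_t\min\{1,\alpha\nu_i(t)\}.$$

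**Proof:** For every expert $k$,
$$\mathbb E_tq_k(t+1)=q_k\big(1-\alpha(y_k-q\cdot y)\big)\le q_ke^{-\alpha(y_k-q\cdot y)}.$$
So $q_k(t+1)\exp\big(\alpha L_k(t)-\alpha\sum_{s\le t}q(s)\cdot y(s)\big)$ is a supermartingale. Since $L_k(T)$ is deterministic,
$$\mathbb E\big[q_k(T+1)e^{-\alpha G}\big]\le e^{-\alpha L_k(T)}/N.$$
Summing over $k$ gives $\mathbb Ee^{-\alpha G}\le e^{-\alpha C_{best}}$. Jensen's inequality proves the left side.

For the right side, take $x=-\alpha z_i\ge-1/2$ in
$$\ln(1+x)\ge x-x_-^2-\min\{x_+,x_+^2\}.$$
Here $x_-\le\alpha\xi_q^{J_t}/p_{J_t}$ and $x_+\le\alpha\xi_i^{J_t}/p_{J_t}$. Thus $\mathbb E_tx_-^2\le2\alpha^2$, $\mathbb E_tx_+\le\alpha$ and $\mathbb E_tx_+^2\le\alpha^2\nu_i$. Sum over $t$ and use $\sum_t\ln(1+x)=\ln(Nq_i(T+1))\le\ln N$. ∎

**Corollary 8.** *For $m=1$, $R^*(0)\lesssim(N\ln N)^{1/3}T^{2/3}$.*

**Proof:** If $T<N\ln N$, follow a fixed expert. Otherwise play $p=(1-\gamma)\xi_q+\frac\gamma N\sum_i\xi_i$, with $\gamma=\frac12(N\ln N/T)^{1/3}$ and $\alpha=\gamma^2/N$. Then $C_A$ is a convex combination of $\mathbb EG$ and the $L_i(T)$, so $C_A\ge C_{best}$. Since $\nu_i\le N/\gamma$, Lemma 7 bounds the regret by $11\gamma T$. ∎

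Only exploration can create surplus under (7). A fixed mixture of experts creates none, but it covers the actions poorly. COVER uses a growing mixture, and compensates for the rounds before each piece of weight was added.

**Theorem 9.** *For $\gamma\in(0,1/2]$, COVER satisfies*
$$\mathrm{Sur}\le4\gamma\sqrt{\kappa T\ln N},\qquad\mathrm{Reg}\le2\gamma T+7\ln N\sqrt{\kappa T/\gamma}.$$

> **Algorithm 1: COVER**
>
> Maintain weights that depend only on the advice:
> $$\mu_i(1)=\frac1{2N},\qquad\omega_i(t)=\sum_j\frac{(\xi_i^j)^2}{\xi_\mu^j},\qquad\mu_i(t+1)=\mu_i(t)\Big(1+\frac{\omega_i(t)}{2\kappa T}\Big).$$
> Choose one branch for the whole game.
>
> - With probability $1/(1+\gamma)$, run (7) with $\alpha=\frac12\sqrt{\gamma/(\kappa T)}$ and play $p=(1-\gamma)\xi_q+\gamma\big(\xi_\mu+(1-|\mu|)\xi_1\big)$.
> - Otherwise, draw $X$ uniformly from $[0,1]$. While $|\mu(t)|<X$, run EXP4-DFDC on the *reversed* costs $1-c$, with $\eta=\min\{1,\frac12\sqrt{\kappa\ln N/T}\}$. Afterwards follow expert $1$.

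**Proof:** By (3), $\sum_i\mu_i\omega_i\le\kappa$. So $|\mu|$ grows by at most $1/(2T)$ per round and never exceeds one. Each $\mu_i$ therefore grows by a factor of at most $2N$. Since $\log_2(1+x)\ge\min\{x,1\}$ for $x\ge0$,
$$\sum_t\min\{\omega_i(t),2\kappa T\}\le2\kappa T\log_2(2N). \tag{8}$$

Let $e(t)$ be the expected true cost in round $t$ of the reversed learner, run without interruption. Put $\rho=4\sqrt{\kappa T\ln N}$. Theorem 2, applied to the reversed costs padded with zeros after round $s$, gives
$$\sum_{t\le s}e(t)\ge L_i(s)-\rho\qquad\text{for all }i,s. \tag{9}$$

The weights $\mu(t)$ are deterministic for a fixed instance. Adding the two branches, with $\mathbb EG$ computed in the first, gives
$$(1+\gamma)C_A=(1-\gamma)\mathbb EG+\gamma L_1(T)+\gamma\Sigma,\qquad \Sigma=\sum_t\big(\mu\cdot y+(1-|\mu|)e(t)\big).$$
The sum $\Sigma$ is a convex combination of the numbers
$$\sum_{t\le s}e(t)+L_i(T)-L_i(s).$$
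Indeed, set $\mu(0)=0$, give the pair $(i,s)$ weight $\mu_i(s+1)-\mu_i(s)$ for $0\le s<T$, and give $s=T$ the remaining weight. By (9), $\Sigma\ge C_{best}-\rho$. With Lemma 7, this proves the surplus bound.

The same identity gives $C_A-C_{best}\le\mathbb EG-C_{best}+2\gamma T$. Since $\nu_i\le\omega_i/\gamma$ and $2\kappa T\alpha/\gamma\ge1$, we have
$$\min\{1,\alpha\nu_i\}\le(\alpha/\gamma)\min\{\omega_i,2\kappa T\}.$$
Lemma 7 and (8) now give the regret bound. ∎

SAVE postpones exploration until it has deliberately incurred enough extra cost to offset any later gain. It does so by compounding a tiny stake on each expert falling behind.

**Theorem 10.** *For $0<V\le1$, SAVE satisfies*
$$\mathrm{Sur}\le V,\qquad\mathrm{Reg}\lesssim\big(\sqrt{NT}+\kappa^{1/3}T^{2/3}\big)\ln N\,\ln(NT/V).$$

> **Algorithm 2: SAVE**
>
> Put $F=6\sqrt{NT}+\kappa^{1/3}T^{2/3}$. If $F>T/2$, follow a fixed expert. Otherwise set
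> $$\beta=\frac1{2F},\qquad\lambda=\ln\frac{8N^2F^2}{V^2},\qquad\alpha=\frac\beta\lambda,\qquad W_i(1)=w=\frac V{2N},$$
> and run (7) through two phases.
>
> 1. While $|W|<F$ and $\min_iq_i\ge1/(eN)$, play $p=\xi_q+\beta\sum_iW_i(\xi_i-\xi_q)$ and update $W_i\leftarrow W_i(1+\beta z_i)$.
> 2. In all later rounds, play $p=(1-F/T)\xi_q+(F/T)u$.

**Proof:** The case $F>T/2$ is trivial. Otherwise $N\le T$, so $F\ge6N$. In phase 1, $p\ge\xi_q/2\ge\xi_i/(2eN)$. Therefore
$$\nu_i\le6N,\qquad|z_i|\le6N,\qquad\mathbb E_tz_i^2\le7N,\qquad\beta|z_i|\le\tfrac12.$$
In particular, all $W_i$ stay positive.

Let $\sigma$ be the first round of phase 2, or $T+1$ if there is none. In phase 1, $(p-\xi_q)\cdot c$ equals the conditional mean increase of $|W|$. In phase 2, these differences sum to at most $F$ in absolute value. Hence
$$\Big|C_A-\mathbb EG-\big(\mathbb E|W(\sigma)|-V/2\big)\Big|\le F\Pr(\sigma\le T). \tag{10}$$

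Let $\mathcal E$ be the event that $\sigma\le T$ and $|W(\sigma)|<F$. By (10) and Lemma 7,
$$C_{best}-C_A\le V/2+F\Pr(\mathcal E).$$

To bound this probability, consider $Y_i=(w/W_i)(Nq_i)^{-\lambda}$, which starts at one. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, each round of phase 1 multiplies it by
$$(1+\beta z_i)^{-1}(1-\alpha z_i)^{-\lambda}\le e^{2\beta^2z_i^2}\le1+4\beta^2z_i^2.$$
Thus $\mathbb EY_i(\sigma)\le(1+7N/F^2)^T\le2$. On $\mathcal E$, some $q_i(\sigma)$ is below $1/(eN)$, and then $Y_i(\sigma)\ge we^\lambda/F$. Markov's inequality and a union bound give
$$F\Pr(\mathcal E)\le2NF^2e^{-\lambda}/w=V/2.$$
This proves the surplus bound.

For the regret, $|W(\sigma)|\le3F/2$, so (10) gives $C_A\le\mathbb EG+5F/2$. In both phases $\nu_i\le6N+\kappa T/F$. Since $7NT\le F^2$ and $\kappa T^2\le F^3$, Lemma 7 gives $\mathbb EG-C_{best}\le2F\lambda\ln N+F$. ∎

**Choosing the parameters (proof of Theorem 1):** Part (a) combines (2), Theorem 4 and Theorem 5. Take $h=0$ for the first claim and $h=\lfloor\log_4b\rfloor$ for the second.

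For part (b), following a fixed expert has no surplus and regret at most $T$. This supplies the cap in $\Phi_{3/4}$ and settles $T<\kappa\ln N$. Assume $T\ge\kappa\ln N$.

If $V\ge V_0$, use Theorem 2 with
$$\eta=\max\big\{\sqrt{\kappa\ln N/T},\ 8\kappa T\ln N/V^2\big\}\le1.$$
Each surplus term is at most $V/2$. The regret is at most $5\sqrt{\kappa T\ln N}+32\kappa T^2\ln N/V^2$, for every $m$.

If $V<V_0$, the middle term of $\Phi_{3/4}$ is $\gtrsim\kappa^{1/3}T^{2/3}/(\ln N)^{2/3}$. COVER with
$$\gamma=\min\Big\{\tfrac12(\kappa/T)^{1/3},\ \frac V{4\sqrt{\kappa T\ln N}}\Big\}$$
has surplus at most $V$ and regret
$$\lesssim(\ln N)^{5/4}\big(\kappa^{1/3}T^{2/3}+(\kappa T)^{3/4}/\sqrt V\big).$$
Use this algorithm or SAVE with parameter $\min\{V,1\}$, whichever has the smaller regret bound. ∎

### 4.4 Application to Cache Replacement: the guarantee for EXP4-DFDC

The proof of Theorem 2 uses $\kappa$ only through (3). It therefore covers the original algorithm for all $K$ and $N$, with $K$ in place of $\kappa$. Fix $K$ and $N$, and take the rate $\eta=\sqrt{K\ln N/(2T)}$ recommended by Yusuf et al. The regret is then $O(\sqrt T)$, as they intended. By Theorems 2 and 4, the surplus is $\Theta(T^{3/4})$. So (1) fails for large $T$, and no change of algorithm gives both surplus and regret $O(\sqrt T)$.

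Their cache application has two experts, LRU and LFU. For $N=2$ and $m=1$, inequality (2), Theorems 2 and 4, and Corollary 8 give
$$R^*(V)\asymp\sqrt T+\min\{T^{2/3},T^2/V^2\}\qquad\text{for all }V\ge0,$$
independently of the cache size $K$. These statements concern their bandit model with arbitrary advice and costs. They do not bound the miss count of a cache, whose contents depend on earlier evictions.

## 5 Conclusions

Under bandit feedback, a player pays for the promise not to beat the best expert. With two actions and $N=T$ experts, the minimax regret rises from $\tilde\Theta(\sqrt T)$ with no such promise to $\tilde\Theta(T^{3/4})$ at constant surplus, and to $\Theta(T)$ at zero surplus.

For immediate feedback and positive surplus, Theorem 1 is tight up to logarithms whenever $\kappa$ is bounded or $N\ge T\kappa^{\log_4\kappa}$. Three gaps remain:

- For other values of $\kappa$ and $N$, one term is determined only up to a factor $\kappa^{1/4}$.
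- At exactly $V=0$ with $K\ll N\ll T$, Corollary 8 does not meet the lower bound.
- The lower bounds hold for every delay threshold, but the matching algorithms for $V<V_0$ assume immediate feedback.
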